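# Two Extra Neurons Make Truncated Losses Robust to Adversarial Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu et al. (2018) proposed to resist abnormal data by truncating the loss and running stochastic gradient descent (SGD) on the resulting average. Their error bound for stationary points is local and does not allow adversarial inputs. We extend the approach to adversarial corruption of both inputs and outputs, by adding $k$ linear neurons whose squared outputs enter the truncation. With two neurons and a logarithmic tail, this gives a smooth average of per-example losses in $3d$ variables. Consider linear regression with Gaussian inputs, noise scale $\gamma$, and $O(d/\eta^2)$ examples of which an $\eta$ fraction is replaced. Every approximate second-order stationary point has error $O(\gamma\eta\sqrt{\log(1/\eta)})$, and noisy SGD reaches this error with $O(d)$ memory. We also determine exactly when the construction works. A truncation $\phi$ tolerates a constant fraction of outliers if and only if $t\phi'(t)$ is bounded and $u\mapsto\phi(\|u\|^2)$ is subharmonic on $\mathbb R^k$. In particular, one neuron never suffices, and no number of neurons repairs a hard truncation.

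## 1 Introduction

Consider learning a parameter $w$ from examples $z_i=(x_i,y_i)\in\mathbb R^d\times\mathbb R$ with a loss $\ell(w;z)\ge0$. A few abnormal examples can dominate the empirical risk. Xu et al. (2018) therefore study

$$\min_w\ \frac1n\sum_{i=1}^n\phi(\ell(w;z_i)),\tag{1}$$

where $\phi$ is a concave truncation function. The attraction of (1) is that it remains an average of per-example terms, so SGD applies directly. For linear regression with heavy-tailed noise, they bound the error of approximate stationary points that lie in a given ball around the target.

If an adversary may also alter the inputs, (1) breaks down: an arbitrarily small fraction of leverage points can create a bad local minimizer. Efficient estimators with dimension-free error are known for this setting, but they use spectral filtering or semidefinite programming and give up the form of (1). This raises three questions. (i) Can an ordinary average of losses, with $O(d)$ parameters, have only good local minimizers under adversarial corruption? (ii) Which truncation functions allow this? (iii) Does SGD still find a good solution?

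We answer them for objectives of the form

$$\min_{w,\ U\in\mathbb R^{d\times k}}\ \lambda\|U\|_F^2-\frac1n\sum_{i=1}^n\phi\big(\|U^\top x_i\|^2+b(w;z_i)\big),\tag{2}$$

where $b\in[0,1]$ is a decreasing function of the loss. At $U=0$ this is a bounded transformation of the loss, as in (1). The columns of $U$ are auxiliary neurons, which are discarded after training. Our contributions are as follows.

- For linear and deep models, we show that $k=2$ and $\phi(t)=\log(1+t)$ make every second-order stationary point of the corrupted objective $O(\sqrt\eta)$-stationary for the clean objective. The bound is independent of $d$, and the objective does not depend on the corrupted fraction $\eta$.
- For linear regression with Gaussian inputs, we obtain error $O(\gamma\eta\sqrt{\log(1/\eta)})$ at every second-order stationary point in $\mathbb R^{3d}$. The noise needs neither moments nor symmetry.
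- We prove a matching lower bound on the choice of $(\phi,k)$. If either of our two conditions fails, an arbitrarily small corruption creates a local minimizer with error $\|w_*\|$.
- We show that SGD with Gaussian perturbations reaches the error above in polynomially many steps, each taking $O(d)$ time and memory.

## 2 Related Work

Stationary points of non-convex robust regression losses were analyzed by Loh (2017), Mei, Bai and Montanari (2018), and Xu et al. (2018). Montanari and Saeed (2026) study the local minima of Tukey regression in high dimensions. Zhang et al. (2019) allow contaminated outputs. In all these works the inputs are free of adversarial corruption. For corrupted inputs, He and Simpson (1993) showed that locally linear estimators cannot have minimax bias in high dimensions.

Efficient high-dimensional robust estimation began with Diakonikolas et al. (2016) and Lai, Rao and Vempala (2016). We use their principle that an outlier set can do little harm once the weighted second moment is controlled. Diakonikolas et al. (2019) obtain $O(\sqrt\eta)$-stationary points of general risks by alternating training and filtering. The closest statistical result is that of Pensia, Jog and Loh (2020), who filter the inputs and then run Huber regression. Their error for Gaussian inputs has the same order as ours, and we take from them the idea that filtering the inputs suffices. Error $O(\gamma\eta)$ is attainable efficiently when the noise is Gaussian and the adversary can only add points (Diakonikolas et al., 2023). The new feature here is the objective that attains the rate.

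The closest landscape results are those of Cheng et al. (2020) and Zhu, Jiao and Steinhardt (2022). They optimize one weight per example, under a spectral objective that couples all the examples. Gao et al. (2019) obtain robust estimators from global solutions of adversarial min-max problems. To our knowledge, (2) is the first average of per-example losses with $O(d)$ parameters whose second-order stationary points all have dimension-free error. In the streaming model, Diakonikolas et al. (2022) achieve regression error $O(\sqrt\eta)$ at unit noise, with $d\,\mathrm{polylog}(d/\eta)$ memory.

As a function of $UU^\top$, (2) resembles the dual semidefinite program of Cheng, Diakonikolas and Ge (2019), written in the factorized form of Burer and Monteiro (2003). Guarantees at constant rank, and the device of averaging Hessian inequalities over directions, appear in work on synchronization and MaxCut (Bandeira, Boumal and Voroninski, 2016; Mei et al., 2017). Our SGD analysis adapts the Fisher information argument of Balasubramanian et al. (2022).

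## 3 Learning with Truncated Losses and Auxiliary Neurons

### 3.1 Preliminaries and Notations

For a finite measure $\nu$, write $\nu[f]=\int f\,d\nu$. All measures have finite fourth moments in $x$, although no bound depends on these moments. The norm $\|\cdot\|$ is Euclidean for vectors and gradients, and spectral for matrices.

A probability measure $Q$ is an **$\eta$-corruption** of $P$ if their total variation distance is at most $\eta$. Equivalently,

$$P=M+P',\qquad Q=M+Q',\tag{3}$$

where all the measures are nonnegative and $P',Q'$ have mass at most $\eta$. Replacing any $\eta n$ points of a sample, after inspecting it, gives an $\eta$-corruption of its empirical measure.

**Definition 1.** A *truncation function* is a $C^2$ function $\phi$ on $[0,\infty)$ such that $\phi(0)=0$, $\phi''$ is bounded, and $\phi'$ is nonincreasing from $\phi'(0)=1$ to $\phi'(\infty)=0$. We normalize it so that $\phi'(1)\ge1/2$.

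This follows the definition of Xu et al. at a fixed truncation level. The normalization is obtained by passing to $a\phi(t/a)$ with $a$ large, which does not affect the following two conditions:

$$D:=\sup_{t\ge0}\,t\phi'(t)<\infty,\tag{C1}$$

$$k\phi'(t)+2t\phi''(t)\ge0\quad\text{for all }t\ge0.\tag{C2}$$

Condition (C1) requires the truncation to be at least as strong as a logarithm. Condition (C2) limits its strength: it says that $u\mapsto\phi(\|u\|^2)$ has nonnegative Laplacian on $\mathbb R^k$. The first three examples below are those of Xu et al. See Appendix A for verification.

**Example 1.** $\phi(t)=\log(1+t)$ satisfies both conditions for $k\ge2$.

**Example 2.** So does $\phi(t)=\log(1+t+t^2/2)$.

**Example 3.** The hard truncation $\phi(t)=\frac43[1-(1-t/4)_+^3]$ violates (C2) for every $k$.

**Example 4.** Let $\phi_*(t)=t$ for $t\le2$, and $\phi_*'(t)=(2+\tanh(t-2))/t$ for $t>2$. It satisfies both conditions for $k\ge2$, with $D=3$.

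Given $\alpha>0$ and a regularizer $\Pi$, define

$$b(w;z)=\Big(1-\frac{\ell(w;z)}{\alpha}\Big)_+^3,\qquad F_Q(w,U)=\Pi(w)+\lambda\|U\|_F^2-Q\big[\phi(\|U^\top x\|^2+b(w;z))\big].$$

We assume that $\ell$ and $\Pi$ are $C^2$ in $w$ and that derivatives can be taken under the integral. The latter is automatic for finite samples and for the linear model below. For $\phi=\phi_*$, the data term of $F_Q(w,0)$ is the hard-truncated risk of Xu et al., up to a positive factor and an additive constant.

A point is **$\epsilon$-second-order stationary** if $\|\nabla F_Q\|\le\epsilon$ and $\nabla^2F_Q\succeq-\epsilon I$. Every local minimizer is such a point.

### 3.2 Second-Order Stationary Points of General Models

Our first result concerns any model that reads its input through a linear layer.

**Theorem 1.** *Assume (C1), (C2), and $P[xx^\top]\preceq\lambda_0I$ with $\lambda_0<\lambda$. Let $Q$ be an $\eta$-corruption of $P$, with $\eta\le1$, and let $(w,U)$ be $\eta$-second-order stationary for $F_Q$. Suppose that at this $w$,*

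$$\nabla_w\ell(w;z)=\big(a(z)x^\top,\ a_0(z)\big),\qquad\|a(z)\|,\ \|a_0(z)\|\le\Gamma\quad\text{for all }z.$$

*Then*

$$\|\nabla_wF_P(w,0)\|\le\eta+C\Gamma\sqrt\eta,$$

*where $C$ depends only on $\phi,\alpha,\lambda,\lambda_0$.*

**Remark.** The block $a(z)x^\top$ is the gradient in the first-layer weights, and $a_0(z)$ is the gradient in the remaining parameters. The assumption holds, for instance, for a tanh network with a smooth Lipschitz output loss. There $\Gamma$ depends on the later layers but not on $d$ or $\|x\|$. Without the auxiliary neurons, outliers of the ordinary norm $\sqrt d$ can move the gradient by order $\Gamma\eta\sqrt d$.

The two conditions have separate roles. Each example enters the gradient with weight $\phi'(\|U^\top x\|^2+b)$, so the neurons suppress the examples on which they fire. By (C1), the outliers can only sustain $\|U\|_F^2=O(\eta)$, which leaves most clean weights nearly unchanged. An influential group of outliers that has not been suppressed creates negative curvature in $U$. By (C2), no other group can cancel this curvature once it is summed over the $k$ neurons.

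### 3.3 Statistical Error for Learning a Linear Model

**Assumption 1.** Under $P_*$, $x\sim N(0,I_d)$ and $y=\langle w_*,x\rangle+\xi$. The noise $\xi$ is independent of $x$ and satisfies $\Pr(|\xi|\le\gamma)\ge1/2$. Also $\|w_*\|\le1$ and $0<\gamma\le1$.

Given any known bound on $\|w_*\|$, the last two requirements can be met by rescaling $y$. From now on we take

$$r=\langle w,x\rangle-y,\qquad\ell=\sqrt{r^2+\gamma^2}-\gamma,\qquad\alpha=2400,\qquad\Pi(w)=\frac{(\|w\|-1)_+^3}{\|w\|},$$

with $\Pi(0)=0$. Constants are not optimized.

**Theorem 2.** *There are absolute constants $C_0,C_1$ with the following property. Under Assumption 1, let $P$ be either $P_*$ or the empirical measure of $n\ge C_1(d+\log(1/\delta))/\eta^2$ independent examples. With probability at least $1-\delta$, the following hold for every $\eta$-corruption $Q$ of $P$ and every $\eta$-second-order stationary point $(w,U)$ of $F_Q$.*

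*(a) If (C1) and (C2) hold, $\lambda>1$, and $\eta\le\eta_0(\phi,\lambda)$, then*

$$\|w-w_*\|\le C(\phi,\lambda)\,\gamma\sqrt\eta.$$

*(b) If $\phi=\phi_*$, $k=2$, $\lambda=1+14C_0\eta\log(1/\eta)$, and $\eta\le\eta_0$, then*

$$\|w-w_*\|\le C\gamma\eta\sqrt{\log(1/\eta)}.$$

*Here $\eta_0>0$ in both parts, and in (b) the constants $\eta_0$ and $C$ are absolute.*

**Remark.** Unlike the bound of Xu et al., the theorem does not assume that the stationary point is near $w_*$. It does assume Gaussian clean inputs, where they allow sub-Gaussian ones. Part (a) covers their two logarithmic truncations with, say, $\lambda=2$, and needs no knowledge of $\eta$. Part (b) is within a factor of order $\sqrt{\log(1/\eta)}$ of the lower bound $\Omega(\gamma\eta)$ for all estimators (Gao, 2020). Second-order stationary points exist, since (C1) makes $F_Q$ coercive.

### 3.4 A Lower Bound for All Other Truncations

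Next we show that neither condition can be weakened, even with infinitely many examples and an adversary who only adds points.

**Theorem 3.** *Let $k\ge1$ and $\lambda>1$, and let $\phi$ violate (C1) or (C2). Let $P_*$ satisfy Assumption 1 with $d\ge k+1$ and $\|w_*\|=1$. For every $\eta>0$ there are $\eta'\le\eta$, a distribution $R$, and a matrix $U$ such that $(0,U)$ is a local minimizer of $F_Q$, where*

$$Q=(1-\eta')P_*+\eta'R.$$

*In a suitable orthonormal basis, the input under $R$ is standard Gaussian outside $k+1$ coordinates, and its law on those coordinates does not depend on $d$.*

Fix $\lambda>1$ and $\gamma$. Call $(\phi,k)$ *robust* if there is an $\eta>0$ such that, in every dimension and for every $\eta$-corruption $Q$ of every $P_*$, all local minimizers of $F_Q$ satisfy $\|w-w_*\|\le1/2$. Theorems 2(a) and 3 give a complete classification.

**Corollary 1.** *The pair $(\phi,k)$ is robust if and only if (C1) and (C2) hold. In particular:*

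- *no truncation is robust with one neuron;*
- *with two neurons, $\phi$ is robust exactly when $t\phi'(t)$ is nondecreasing and bounded, which forces $\phi(t)\sim D\log t$;*
- *an eventually constant truncation is not robust for any $k$.*

**Remark.** Screening inputs by their norm does not remove the examples of Theorem 3. For large $d$, both clean and corrupted inputs have norm $(1+o(1))\sqrt d$ with high probability.

The proof also gives a bad local minimizer of $F_Q(\cdot,0)$ for every $\phi$. Since $\nabla_UF_Q$ vanishes at $U=0$, the second-order condition in Theorem 2 cannot be dropped.

### 3.5 Finding an Accurate Solution by SGD

Write $\theta=(w,U)\in\mathbb R^{3d}$ and $F_Q(\theta)=Q[f(\theta;z)]$, with the regularizers included in $f$. Consider the update

$$\theta_{t+1}=\theta_t-\mu\nabla f(\theta_t;z_t)+\sqrt{2\mu\tau}\,\zeta_t,$$

where $z_t\sim Q$, $\zeta_t\sim N(0,I)$ and $\theta_0\sim N(0,\tau I)$ are independent.

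**Theorem 4.** *In the setting and on the event of Theorem 2(b), suppose that $\|x\|\le B$ almost surely under $Q$, where $B^2\ge d$. Let $\beta=C_2B^2/\gamma$ for a large absolute constant $C_2$, and take*

$$\tau=\eta^3/\beta,\qquad\mu=\eta^4/\beta^3,\qquad T\ge\beta^4\eta^{-8}\log(\beta/\eta).$$

*If $t$ is uniform on $\{0,\dots,T-1\}$, then with probability at least $0.99$,*

$$\|w_t-w_*\|\le C\gamma\eta\sqrt{\log(1/\eta)}.$$

**Remark.** For a stream drawn from a corruption of $P_*$, replace $x$ by $0$ whenever $\|x\|>\sqrt d+\sqrt{2\log(1/\eta)}$. This adds at most $\eta$ to the corruption. We obtain a one-pass algorithm that stores $O(d)$ real numbers.

Compared with the regression theorem of Diakonikolas et al. (2022), this removes the polylogarithmic factor from the number of stored reals and improves $\sqrt\eta$ to $\eta\sqrt{\log(1/\eta)}$. It uses more examples: $\widetilde O(d^4)$ against their $\widetilde O(d^2)$, for fixed $\eta$ and $\gamma$.

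## 4 Conclusions

Minimizing an average of truncated losses by SGD can withstand adversarial inputs and outputs, once two neurons are added and saddle points are avoided. Within the family (2), the admissible truncations are exactly those satisfying (C1) and (C2), and two neurons is the minimum. The results are theoretical, and the step count in Theorem 4 is probably far from tight. It remains open whether SGD on this objective succeeds in a number of steps nearly linear in $d$.

## Appendix A. Properties of Truncation Functions

Condition (C2) says that $t^{k/2}\phi'(t)$ is nondecreasing. If it holds for one $k$, it holds for all larger $k$.

**Example 1.** Here $t\phi'(t)=t/(1+t)$ increases to $1$.

**Example 2.** Here $t\phi'(t)=(t+t^2)/(1+t+t^2/2)$ tends to $2$. Its derivative is $(1+2t+t^2/2)/(1+t+t^2/2)^2>0$.

**Example 3.** For any eventually constant $\phi$, the function $t^{k/2}\phi'(t)$ is positive at $t=1$ and zero for large $t$. Thus (C2) fails.

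**Example 4.** The function $g(t)=t\phi_*'(t)$ is $C^2$ and concave, and it increases from $0$ to $3$. Hence $\phi_*'=g/t$ is nonincreasing, and both conditions hold for $k=2$. Direct differentiation also gives $|\phi_*^{(j)}(t)|\le C(1+t)^{-j}$ for $j=1,2,3$.

Finally, (C2) with $k=1$ gives $t\phi'(t)\ge\sqrt t\,\phi'(1)$ for $t\ge1$, which contradicts (C1). For $k=2$, the two conditions say that $t\phi'(t)$ increases to $D$, so $\phi(t)\sim D\log t$. This proves the three special cases in Corollary 1.

## Appendix B. Proof of Theorem 1

At a point $(w,U)$, define the following functions of $z$:

$$q=\|U^\top x\|^2,\qquad t=q+b,\qquad\omega=\phi'(t),\qquad\kappa=\phi'(t)+\frac2k\,q\,\phi''(t).$$

Put $G=\lambda I-Q[\omega xx^\top]$. Then

$$\nabla_UF_Q=2GU,\qquad\nabla_wF_Q=\nabla\Pi-Q[\omega\nabla_wb].\tag{4}$$

For a unit vector $v$, let $\partial_j$ denote differentiation of the $j$th column of $U$ in direction $v$. We have

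$$\partial_j^2F_Q=2\lambda-Q\big[(2\phi'(t)+4(U^\top x)_j^2\,\phi''(t))\langle v,x\rangle^2\big].$$

Summing over $j$ gives

$$\Lambda_v:=\frac1{2k}\sum_{j=1}^k\partial_j^2F_Q=\lambda-Q[\kappa\langle v,x\rangle^2].\tag{5}$$

At an $\eta$-second-order stationary point, $\Lambda_v\ge-\eta/2$ for every unit $v$. The next lemma, proved in Section B.1, contains the only uses of (C1) and (C2).

**Lemma 1.** *Assume (C1), (C2), and $P[xx^\top]\preceq\lambda_0I$ with $\lambda_0<\lambda$. Let $Q$ be an $\eta$-corruption of $P$.*

*(i) Pointwise, $\kappa\ge\omega^2b/D\ge0$.*

*(ii) If $\|\nabla_UF_Q\|_F\le\eta$, then $\|U\|_F^2\le\dfrac{2D\eta}{\lambda-\lambda_0}+\dfrac{\eta^2}{4(\lambda-\lambda_0)^2}$.*

**Proof of Theorem 1.** Let $\omega_0=\phi'(b)$. Lemma 1 and (5) give

$$Q[\omega^2b\,xx^\top]\preceq D(\lambda+\tfrac12)I,\qquad P[|\omega-\omega_0|]\le\|\phi''\|_\infty\lambda_0\|U\|_F^2\le C\eta.\tag{6}$$

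Since $(1-\ell/\alpha)_+^2\le\sqrt b$, we can write $g:=-\nabla_wb=\sqrt b\,(\tilde ax^\top,\tilde a_0)$ with $\|\tilde a\|,\|\tilde a_0\|\le3\Gamma/\alpha$. By (3) and (4),

$$\nabla_wF_Q(w,U)-\nabla_wF_P(w,0)=Q'[\omega g]-P'[\omega_0g]+M[(\omega-\omega_0)g].$$

The second block has norm at most $(3\Gamma/\alpha)(2\eta+P[|\omega-\omega_0|])\le C\Gamma\eta$.

For the first block, let $h$ be a scalar function and $A$ a vector function. Cauchy–Schwarz applied to each row gives

$$\|\nu[hAx^\top]\|_F^2\le\nu[\|A\|^2]\cdot\|\nu[h^2xx^\top]\|.$$

Apply this with $(\nu,h,A)$ equal to each of

$$(Q',\ \omega\sqrt b,\ \tilde a),\qquad(P',\ \omega_0\sqrt b,\ \tilde a),\qquad(M,\ \sqrt b,\ (\omega-\omega_0)\tilde a).$$

In each case the first factor is at most $C\Gamma^2\eta$ and the second is at most $C$. This uses (6), the bound on $P[xx^\top]$, and $|\omega-\omega_0|\le1$. The two gradients therefore differ by at most $C\Gamma\sqrt\eta$. Since $\|\nabla_wF_Q(w,U)\|\le\eta$, the theorem follows. ∎

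### B.1 Proof of Lemma 1

If $t=0$, then $b=0$ and $\kappa=1$. Otherwise (C2) and then (C1) give

$$\kappa\ge\omega\Big(1-\frac qt\Big)=\frac{\omega b}{t}\ge\frac{\omega^2b}{D}.$$

For (ii), use $\omega q\le q$ under $M$ and $\omega q\le D$ under $Q'$. This gives

$$\frac\eta2\|U\|_F\ge\frac12\langle\nabla_UF_Q,U\rangle=\lambda\|U\|_F^2-Q[\omega q]\ge(\lambda-\lambda_0)\|U\|_F^2-D\eta.$$

The left side is at most $\frac{\lambda-\lambda_0}2\|U\|_F^2+\frac{\eta^2}{8(\lambda-\lambda_0)}$, and rearranging proves the claim. ∎

## Appendix C. Proof of Theorem 2

We now regard $b$ and $\ell$ as functions of the residual $r$. Note that $|b'|\le(3/\alpha)\sqrt b$. Put

$$\psi(r)=-\phi'(b(r))\,b'(r),\qquad\Delta=w-w_*,\qquad v=\Delta/\|\Delta\|,\qquad\chi=C_0\eta\log(1/\eta).$$

If $\Delta=0$, let $v$ be a fixed unit vector. We take $\eta\le1/10$ and $C_0\ge1$, so that $\chi\ge\eta$. By (4), $\nabla_wF_P(w,0)=\nabla\Pi(w)+P[\psi(r)x]$.

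We use three lemmas, which are proved after the theorem.

**Lemma 2.** *There is an absolute $c>0$ such that, for every truncation function and every $w$,*

$$\langle\nabla_wF_{P_*}(w,0),v\rangle\ge c\,\frac{\|\Delta\|}{\|\Delta\|+\gamma}.$$

*Moreover, $b''(\pm\gamma)<0$, and $P_*[-\phi'(b)b'']>0$ whenever $\|\Delta\|\le3$.*

**Lemma 3.** *For suitable absolute $C_0,C_1$, the following hold with probability at least $1-\delta$.*

*(i) $\|P[xx^\top]-I\|\le\chi$.*

*(ii) Every measure $0\le\nu\le P$ of mass at most $2\eta$ satisfies $\nu[xx^\top]\preceq\chi I$. Consequently $P(\langle u,x\rangle^2>\chi/p)\le p$ for all unit $u$ and $0<p\le2\eta$.*

*(iii) $\sup_w\|\nabla_wF_P(w,0)-\nabla_wF_{P_*}(w,0)\|\le C(\phi)\sqrt{\eta\chi}$.*

**Lemma 4.** *In the setting of Theorem 2(b), assume the conclusions of Lemma 3. At any point with $\|\nabla F_Q\|\le\eta$,*

$$\Lambda_v\le16\chi,\qquad\frac{\|\Delta\|}{\|\Delta\|+\gamma}\le C\sqrt{\eta\big(\chi+(\Lambda_v)_-\big)},$$

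*where $s_-=\max(-s,0)$.*

**Proof of Theorem 2.** For (a), take $\eta_0$ small enough that $1+\chi\le\lambda_0:=(1+\lambda)/2$. Theorem 1 applies with $\Gamma=1$. Together with Lemma 3(iii) and Lemma 2, it gives $\|\Delta\|/(\|\Delta\|+\gamma)\le C\sqrt\eta$.

For (b), Lemma 4 and $\Lambda_v\ge-\eta/2$ bound the same ratio by $C\sqrt{\eta\chi}$.

In both cases the bound $e$ on the ratio is at most $1/2$ for small $\eta_0$. It follows that $\|\Delta\|\le2e\gamma$. ∎

### C.1 Proof of Lemma 2

We have $|\ell'|\le1$, $\ell''=\gamma^2(r^2+\gamma^2)^{-3/2}$, and

$$-b''=\frac3\alpha\Big(1-\frac\ell\alpha\Big)_+^2\ell''-\frac6{\alpha^2}\Big(1-\frac\ell\alpha\Big)_+(\ell')^2.\tag{7}$$

On $|r|\le2\gamma$, we have $\ell''\ge1/(12\gamma)$ and $(1-\ell/\alpha)^2\ge2/3$. Since $1/2\le\phi'(b)\le1$,

$$-\alpha\,\phi'(b)\,b''\ge\frac{\mathbf 1\{|r|\le2\gamma\}}{12\gamma}-\frac6\alpha.$$

In particular $b''(\pm\gamma)<0$.

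Under $P_*$ the residual is $r=\langle\Delta,x\rangle-\xi$. By independence,

$$P_*(|r|\le2\gamma)\ge\frac12P_*(|\langle\Delta,x\rangle|\le\gamma)\ge\frac{\gamma}{4(\|\Delta\|+\gamma)}.$$

If $\|\Delta\|\le3$, our choice of $\alpha$ therefore gives

$$P_*[-\phi'(b)b'']\ge\frac1{96\alpha(\|\Delta\|+\gamma)}.$$

Concavity of $\phi$ gives $\psi'\ge-\phi'(b)b''$, and Gaussian integration by parts gives $P_*[\psi(r)x]=P_*[\psi'(r)]\,\Delta$. Also $\langle\nabla\Pi(w),v\rangle\ge0$, because $\|w_*\|\le1$. This proves the claim for $\|\Delta\|\le3$.

If $\|\Delta\|>3$, then $\|w\|\ge2$, and the radial derivative of $\Pi$ is at least $5/4$. Hence

$$\langle\nabla\Pi(w),v\rangle\ge\frac54\cdot\frac{\|w\|-1}{\|w\|+1}\ge\frac5{12}.$$

The data term is at most $3/\alpha$ in absolute value, which completes the proof. ∎

### C.2 Proof of Lemma 3

The tail bound in (ii) follows from the first statement in (ii). If it failed, we could restrict $P$ to the event and scale it down to mass $p$, obtaining a second moment greater than $\chi$.

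For $P=P_*$, parts (i) and (iii) are trivial, and (ii) follows by integrating the Gaussian tail. For samples we use two standard facts.

- The singular values of an $N\times d$ standard Gaussian matrix lie in $[\sqrt N-\sqrt d-s,\ \sqrt N+\sqrt d+s]$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001).
- On a class of sets of VC dimension $V$, empirical and true probabilities differ uniformly by at most $C\sqrt{(V+\log(1/\delta))/n}$ with probability at least $1-\delta$ (Vershynin, 2018, Section 8.3, with the bounded differences inequality).

The first fact gives (i). For (ii), it suffices to consider subsets of $N=\lceil2\eta n\rceil\le3\eta n$ examples. There are at most $(en/N)^N$ of them. By a union bound, each of their design matrices has squared norm at most

$$C\big(N\log(en/N)+d+\log(1/\delta)\big)\le n\chi.$$

For (iii), intersections of two halfspaces in $\mathbb R^{d+1}$ have VC dimension $O(d)$. We may thus assume that $P$ and $P_*$ differ by at most $\eta$ on all such sets.

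Fix a halfspace $H$ and a unit vector $u$, and clip $\langle u,x\rangle$ to $[-K,K]$, where $K=\sqrt{\chi/\eta}$. Integrating over level sets shows that the clipped part contributes at most $2K\eta$ to $|(P-P_*)[\mathbf 1_H\langle u,x\rangle]|$. By (ii) and Cauchy–Schwarz, the remainder contributes at most $\sqrt{\eta\chi}$ under each measure. Therefore

$$\|(P-P_*)[\mathbf 1_Hx]\|\le4\sqrt{\eta\chi}.$$

Finally, $\psi(r)=\int\psi'(s)\mathbf 1\{r>s\}\,ds$, and $\{r>s\}$ is a halfspace. The function $b$ is supported in $[-\alpha-1,\alpha+1]$ and $\int\ell''=2$. By (7),

$$\int|\psi'|\le\int|b''|+\|\phi''\|_\infty\int(b')^2\le C(\phi),$$

uniformly in $\gamma$. This proves (iii). ∎

### C.3 Proof of Lemma 4

Apply Lemma 1(ii) with $D=3$, $\lambda_0=1+\chi$ and $\lambda-\lambda_0=13\chi$. It gives $\|U\|_F^2\le\eta/(2\chi)$.

If $q>1$, one of the two columns $u_j$ satisfies $\langle u_j,x\rangle^2>(2\chi/\eta)\|u_j\|^2$. Hence $P(q>1)\le\eta$ by Lemma 3(ii).

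Let $M_1$ be the restriction of $M$ to $\{q\le1\}$. On this set $t\le2$, so $\omega=\kappa=1$. The measures $P-M_1$ and $Q-M_1$ are nonnegative and have mass at most $2\eta$. Lemma 3 gives $M_1[\langle v,x\rangle^2]\ge1-2\chi$, so (5) yields

$$0\le(Q-M_1)[\kappa\langle v,x\rangle^2]\le16\chi-\Lambda_v.$$

This proves the first claim.

Since $\phi_*'(b)=1$, the contributions of $M_1$ to the two gradients cancel. Using $|b'|\le\sqrt b$, Cauchy–Schwarz, and Lemma 1(i), we obtain

$$\begin{aligned}
|\langle\nabla_wF_Q(w,U)-\nabla_wF_P(w,0),v\rangle|
&\le(Q-M_1)\big[\omega\sqrt b\,|\langle v,x\rangle|\big]+(P-M_1)\big[|\langle v,x\rangle|\big]\\
&\le\sqrt{6\eta(16\chi-\Lambda_v)}+\sqrt{2\eta\chi}.
\end{aligned}$$

Combining this with $\|\nabla_wF_Q\|\le\eta$, Lemma 3(iii), and Lemma 2 proves the second claim. ∎

## Appendix D. Proof of Theorem 3

Rotate so that $w_*=-e_d$. All quantities below are evaluated at $w=0$, near which $\Pi$ vanishes. Put $J=Q[-\omega b''xx^\top]$ and $b_0=b(-\gamma)$.

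An example with $y=\gamma$ has residual $-\gamma$, so it has $b'>0$ and $b''<0$. In the outlier distributions below, unspecified coordinates are independent standard Gaussians.

Both constructions are invariant under a sign change of any one of $x_1,\dots,x_{d-1}$. Consequently $G$ and $J$ are diagonal, and $\nabla_wF_Q$ is parallel to $e_d$. None of the parameter choices depends on $d$.

### D.1 The case where (C2) fails

Choose $t_0>0$ with

$$c_0:=-\phi'(t_0)-\frac2k\,t_0\,\phi''(t_0)>0.$$

Then $\phi''(t_0)<0$. Also $\phi'(t_0)>0$, since otherwise $t_0$ would be an interior minimum of $\phi'$.

For small $p>0$, put $\eta'=(1+c_0)p$ and

$$U=s[e_1,\dots,e_k],\qquad Q=(1-\eta')P_*+pR_1+c_0pR_2.$$

The outlier distributions are as follows.

- Under $R_1$, $(x_1,\dots,x_k)=u/s$, where $u$ is uniform on the sphere of radius $\sqrt{t_0}$. Independently, $x_d=\pm K$ with equal probabilities. The output is $y=\alpha+2$, so $b=b'=b''=0$.
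- Under $R_2$, $(x_1,\dots,x_k)=0$, $x_d=K$, and $y=\gamma$.

The group $R_2$ holds $w$ at the origin, while $R_1$ cancels the negative curvature that $R_2$ creates in $U$.

**Stationarity.** We have

$$G_{11}=\dots=G_{kk}=\lambda-(1-\eta')P_*[\omega x_1^2]-\frac{p\,t_0\,\phi'(t_0)}{ks^2}.$$

This is continuous in $s$ and independent of $K$. It tends to $-\infty$ as $s\to0$, and it is nonnegative at $s^2=pt_0\phi'(t_0)/(k(\lambda-1))$. Choose a root $s=O(\sqrt p)$. Then $GU=0$.

As $p\to0$, we have $\omega\to\phi'(b)$ under $P_*$. By dominated convergence and Lemma 2, $P_*[-\omega b'x_d]$ has a positive limit. Thus some $K=\Theta(1/p)$ solves

$$\partial_{w_d}F_Q=(1-\eta')P_*[-\omega b'x_d]-c_0p\,\phi'(b_0)\,b'(-\gamma)K=0.$$

For $i<d$, the quantity $P_*[-\omega b''x_i^2]$ tends to $P_*[-\phi'(b)b'']>0$, and the outliers contribute nonnegatively to $J_{ii}$. The contribution of $R_2$ to $J_{dd}$ is of order $pK^2\to\infty$, while that of $P_*$ is bounded. Hence $J\succ0$ for small $p$.

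**Curvature.** The second derivative of $F_Q$ in direction $(h,V)$ is

$$h^\top Jh+2\operatorname{Tr}(V^\top GV)+Q\Big[|\phi''(t)|\big(2\langle U^\top x,V^\top x\rangle+b'\langle h,x\rangle\big)^2\Big].\tag{8}$$

Let $V_i$ be the rows of $V$, and let $V_{\rm top}$ be its top $k\times k$ block. The contribution of $R_1$ to the last term is at least

$$4p|\phi''(t_0)|\Big(s^{-2}\,\mathbb E(u^\top V_{\rm top}u)^2+\frac{t_0K^2}{k}\|V_d\|^2\Big).$$

We also have $G_{ii}\ge\lambda-1$ for $k<i<d$, and

$$G_{dd}\ge\lambda-1-pK^2(\phi'(t_0)+c_0)=\lambda-1-\frac2k\,pK^2t_0|\phi''(t_0)|.$$

The terms containing $K^2$ cancel. Therefore (8) is at least

$$h^\top Jh+2(\lambda-1)\sum_{i>k}\|V_i\|^2+4p|\phi''(t_0)|s^{-2}\,\mathbb E(u^\top V_{\rm top}u)^2.$$

This form is positive definite on the subspace where $V_{\rm top}$ is symmetric. So $(0,U)$ is a local minimizer among points with a symmetric top block.

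By polar decomposition, every $U'$ near $U$ can be given a symmetric top block through right multiplication by an orthogonal matrix near $I$. This does not change $F_Q$. Hence $(0,U)$ is a local minimizer in the full space.

The same computation with $U=0$ and $Q=(1-p)P_*+pR_2$ works for every $\phi$. It gives $\nabla F_Q(0,0)=0$ and $J\succ0$, which proves the claim in the remark of Section 3.4.

### D.2 The case where (C1) fails

Fix $0<p\le\min(\eta/2,1/4)$. Let $U$ have first column $se_1$ and all other columns zero. Put $Q=(1-2p)P_*+pR_1+pR_2$, where

- under $R_1$, $x_1=\pm K$ with equal probabilities, and $y=\gamma$;
- under $R_2$, $x_1=0$, $x_d\sim N(m,1)$, and $y=\gamma$.

For every $s>0$,

$$G_{11}=\lambda-(1-2p)P_*[\omega x_1^2]-pK^2\phi'(s^2K^2+b_0).$$

This is positive at $K=0$. It is unbounded below in $K$, because $t\phi'(t)$ is unbounded. Choose a root $K$, so that $GU=0$.

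Now let $s\to\infty$. Then $\omega\to0$ almost surely under $P_*$, so the contributions of $P_*$ to $G$, $J$ and $\nabla_wF_Q$ tend to zero. In particular,

$$\partial_{w_d}F_Q=o(1)-p\,\phi'(b_0)\,b'(-\gamma)\,m$$

vanishes for some $m=o(1)$. For $i>1$,

$$G_{ii}\ge\lambda-1-pm^2,\qquad J_{ii}\ge p\,\phi'(b_0)|b''(-\gamma)|-o(1).$$

The equation $G_{11}=0$ gives $J_{11}=\lambda|b''(-\gamma)|+o(1)$. Thus $G\succeq0$ and $J\succ0$ for large $s$.

Keep the weights $\omega$ fixed at their values at $(0,U)$. Concavity of $\phi$ and $GU=0$ give

$$F_Q(w',U')-F_Q(0,U)\ge\operatorname{Tr}(U'^\top GU')+Q\big[\omega\,(b(0;z)-b(w';z))\big].$$

The first term is nonnegative. The second has value zero, gradient zero and Hessian $J\succ0$ at $w'=0$. Hence $(0,U)$ is a local minimizer. ∎

## Appendix E. Proof of Theorem 4

By Lemma 4, it suffices to control the gradient and the single quantity $\Lambda_v$, where $v$ depends only on $w$. We control both on average by tracking the objective and the entropy of the iterates. Write $F=F_Q$.

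**Regularity.** The function $H(u,r)=-\phi_*(\|u\|^2+b(r))$ on $\mathbb R^3$ satisfies $\|\nabla H\|\le C$ and $\|\nabla^2H\|\le C/\gamma$, and its Hessian is $C/\gamma^2$-Lipschitz. These bounds follow from Appendix A and (7).

The data term of $f$ has Hessian $\nabla^2H\otimes xx^\top$, of rank at most three. The regularizers have bounded, Lipschitz Hessians. For large $C_2$, it follows that:

- the nuclear norm of $\nabla^2f$ is at most $\beta$;
- $\|\nabla f-\nabla F\|^2\le\beta$;
- $\operatorname{Tr}\nabla^2F$ is Lipschitz with constant $C(d+B^3/\gamma^2)\le\beta^2/B$.

Since $0\le\phi_*(t)\le2+3\log(1+t)$, we also have

$$\tfrac12\|\theta\|^2-C\log\beta\le F(\theta)\le C\|\theta\|^2.\tag{9}$$

The density $p_t$ of $\theta_t$ is a Gaussian convolution with finite second moment. Its differential entropy $h_t$ and Fisher information $I_t=\mathbb E\|\nabla\log p_t(\theta_t)\|^2$ are finite, and the integrations by parts below are valid. Put

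$$N_t=\mathbb E\|\nabla F(\theta_t)\|^2,\qquad A_t=\mathbb E\operatorname{Tr}\nabla^2F(\theta_t),\qquad\theta_t'=\theta_t-\mu\nabla f(\theta_t;z_t).$$

**The objective.** Smoothness gives

$$\mathbb EF(\theta_t')\le\mathbb EF(\theta_t)-\mu N_t+\tfrac12\beta\mu^2(N_t+\beta).$$

The heat equation gives

$$\begin{aligned}
\mathbb EF(\theta_{t+1})-\mathbb EF(\theta_t')
&=\int_0^{\mu\tau}\mathbb E\operatorname{Tr}\nabla^2F(\theta_t'+\sqrt{2s}\,\zeta_t)\,ds\\
&\le\mu\tau\Big(A_t+\frac{\beta^2}{B}\big(\mu\sqrt{N_t+\beta}+\sqrt{6\mu\tau d}\big)\Big).
\end{aligned}$$

Our parameters satisfy $\mu\beta^2=\tau\eta$, $\mu\beta^3=\eta^4$ and $\beta^2\sqrt{\mu\tau}=\eta^{7/2}$. Using $d\le B^2$, we get

$$\mathbb EF(\theta_{t+1})\le\mathbb EF(\theta_t)-\mu N_t+\mu\tau A_t+C\mu\tau\eta(1+N_t).\tag{10}$$

Sum over $t<T$, and use (9), $A_t\le\beta$, and $T\mu\tau\eta\ge\log(\beta/\eta)$. For small $\eta_0$, this gives

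$$\frac1T\sum_{t<T}N_t\le C\eta^3.\tag{11}$$

**The entropy.** Given $z_t$, the map $\theta\mapsto\theta-\mu\nabla f(\theta;z_t)$ is a diffeomorphism, because $\mu\beta\le1/2$. Conditioning does not increase entropy, so the entropy of $\theta_t'$ is at least

$$h_t+\mathbb E\log\det(I-\mu\nabla^2f)\ge h_t-\mu A_t-\mu^2\beta^2.$$

De Bruijn's identity states that the derivative in $s$ of the entropy of $X+\sqrt{2s}\,\zeta$ equals its Fisher information. That information is nonincreasing in $s$ (see Dembo, Cover and Thomas, 1991). Therefore

$$h_{t+1}\ge h_t-\mu A_t+\mu\tau I_{t+1}-\mu\eta.\tag{12}$$

**Combining the two.** Let $\mathcal E_t=\mathbb EF(\theta_t)-\tau h_t$. By (10) and (12),

$$\mathcal E_{t+1}-\mathcal E_t\le-\mu\big(N_t-2\tau A_t+\tau^2I_{t+1}\big)+C\mu\tau\eta(1+N_t).$$

The Gaussian initialization gives $\mathcal E_0\le C\log(\beta/\eta)$ and $\mu\tau^2I_0=3d\mu\tau\le1$. Nonnegativity of the relative entropy with respect to $N(0,\tau I)$ gives

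$$\tfrac12\mathbb E\|\theta_T\|^2-\tau h_T\ge-\tfrac32d\tau\log(2\pi\tau)\ge0,$$

so $\mathcal E_T\ge-C\log\beta$ by (9).

Integration by parts shows that

$$\mathbb E\|\nabla F+\tau\nabla\log p_t\|^2=N_t-2\tau A_t+\tau^2I_t,$$

where the functions are evaluated at $\theta_t$. Sum the inequality for $\mathcal E_t$, and use (11) and $\sum_{t<T}I_t\le I_0+\sum_{t<T}I_{t+1}$. We obtain

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F+\tau\nabla\log p_t\|^2\le C\tau\eta.\tag{13}$$

**Curvature.** For fixed $w$, the two directions in (5) are constant and orthonormal. Integrating by parts in $U$ and using $ab\le(a+b)^2/4$, we get

$$\mathbb E\,\partial_j^2F=-\mathbb E[\partial_jF\cdot\partial_j\log p_t]\ge-\frac1{4\tau}\mathbb E(\partial_jF+\tau\,\partial_j\log p_t)^2.$$

Now let $t$ be uniform on $\{0,\dots,T-1\}$. By (13), $\mathbb E\Lambda_v\ge-C\eta$.

By (11), the event $\|\nabla F\|>\eta$ has probability at most $C\eta$. Outside this event, $\Lambda_v\le16\chi$ by Lemma 4. On it, $\Lambda_v\le\lambda$, because $\kappa\ge0$. Thus $\mathbb E(\Lambda_v)_+\le C\chi$, and consequently $\mathbb E(\Lambda_v)_-\le C\chi$.

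For small $\eta_0$, Markov's inequality now shows that, with probability at least $0.99$, both $\|\nabla F\|\le\eta$ and $(\Lambda_v)_-\le C'\chi$. On this event Lemma 4 gives $\|\Delta\|/(\|\Delta\|+\gamma)\le C\sqrt{\eta\chi}\le1/2$, which proves the theorem. ∎
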